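# The Critical Batch Size of Stochastic Gradient Descent under Optimally Tuned Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic first-order oracle (SFO) complexity of stochastic gradient descent (SGD) has been reported to be smallest at a critical batch size larger than one. In the existing theory of SGD, this minimum disappears when the learning rate is tuned for each batch size. We prove that it can survive all tuning, and that the gain can be exponential. For linear classification of a Gaussian mixture with the smooth hinge loss, we locate a sharp critical batch size $b^\star=\Theta(\log(1/\epsilon))$, including its leading constant. Just above $b^\star$, SGD reaches precision $\epsilon$ with $O(\log(1/\epsilon))$ stochastic gradients. Just below it, every learning rate rule needs nearly $1/\epsilon$ of them. This holds for the gradient norm and, in high dimension, for the test error. We then show that the tuned complexity has no general shape. Every finite sequence of integers greater than one is exactly the iteration complexity curve of a smooth convex problem. On nonconvex problems, every SFO complexity curve between the cost of estimating one gradient and the worst-case bound occurs, up to absolute constants.

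## 1 Introduction

### 1.1 Background

The cost of SGD with batch size $b$ is measured by the number of iterations $K$ and by the SFO complexity $N=Kb$. For smooth nonconvex functions, $N=O(\epsilon^{-4})$ suffices to make the expected gradient norm at most $\epsilon$ [2], and this order is optimal in the worst case [3, 4].

Experiments show that $K$ first falls in proportion to $1/b$ and then saturates [5, 6]. This behavior has been established for quadratic models [7, 8, 9], and recently for least squares with tuned schedules or momentum [10, 11]. In these works, the critical batch size is the largest batch that loses little efficiency. A larger batch saves iterations, but not stochastic gradients.

Imaizumi and Iiduka [1] studied a stronger notion: a batch size that *minimizes* $N$, so that both smaller and larger batches cost more. They observed it when training residual networks, and derived it from upper bounds for constant and decaying learning rates. Their bound on $K$ is decreasing and convex in $b$, and their bound on $N$ is convex.

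### 1.2 Motivation

The bounds in [1] use the same learning rate for all batch sizes. Consider an $L$-smooth function with initial gap $\Delta_0$ and gradient variance $\sigma^2$. Optimizing their constant-rate bound over the learning rate gives
$$
K=\left\lceil\frac{2L\Delta_0}{\epsilon^2}\Big(1+\frac{\sigma^2}{b\epsilon^2}\Big)\right\rceil,\qquad N\approx\frac{2L\Delta_0}{\epsilon^2}\Big(b+\frac{\sigma^2}{\epsilon^2}\Big). \tag{1}
$$
This $N$ increases with $b$. The absence of an interior optimum in tuned SGD bounds is also noted in [12]. It agrees with the linear scaling heuristic [13], by which $b$ single-sample steps of size $\alpha/b$ imitate one batch step of size $\alpha$.

Two questions therefore remain open. On a given problem, can a batch reduce the SFO complexity below what *any* learning rate achieves with smaller batches? And which properties of the curves in [1] hold for the true complexities? Worst-case lower bounds answer neither question, because their hard instance may change with the batch size.

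### 1.3 Contribution

Table 1 summarizes the results. All lower bounds allow adaptive learning rates chosen with full knowledge of the problem. All upper bounds use predetermined learning rates.

**Table 1.** Complexity of optimally tuned SGD on one problem as $b$ varies

| Problem | Complexity | Result |
|---|---|---|
| Gaussian mixture, $b\le(1-\delta)b^\star$ | $\epsilon^{-(1-\delta)}\le N\le C\epsilon^{-1}\log(1/\epsilon)$ | Theorem 3.1(i) |
| Gaussian mixture, $b\ge(1+\delta)b^\star$ | $N=b$ | Theorem 3.1(ii) |
| Convex finite sum | $K=K_b$, for any prescribed $K_b\ge2$ | Theorem 3.2 |
| Nonconvex finite sum | $N=\Theta(T_b(b+\sigma^2/\epsilon^2))$, for any prescribed $2\le T_b\le cL\Delta_0/\epsilon^2$ | Theorem 3.3 |

#### 1.3.1 A critical batch size that tuning cannot remove

Theorem 3.1 answers the first question on a standard convex classification problem. A sample has a nonzero gradient only if it violates the margin, and such samples become rare as the classifier improves. A large batch can cross this region in one step. A small batch is too noisy for such a step, so SGD has to wait for rare samples.

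To our knowledge, no polynomial advantage of minibatching over all learning rates was previously known for plain SGD on a smooth convex problem. A separation in the opposite direction, for generalization, appears in [14].

Our scaling of the mixture is familiar from benign overfitting [15], where exponentially small errors are known for classifiers fitted to a whole sample. Overshooting into a feasible region goes back to the relaxation method [16]. Our lower bound compares alignment with norm, as in the perceptron proof [17].

#### 1.3.2 Possible iteration and SFO complexities

Theorems 3.2 and 3.3 answer the second question. Monotonicity, convexity, and uniqueness of the critical batch size can all fail, even for convex losses. Theorem 3.2 is an analogue of the result that any nonincreasing convergence curve is possible for GMRES [18].

The constructions use zero-chains [19] and noise in fresh orthogonal directions [3]. As in [4], each link of the nonconvex chain costs about $\sigma^2/\epsilon^2$ samples. The new ingredients are a convex function that identifies the batch size under every learning rate, and a chain that advances only when the accumulated noise is small.

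## 2 Stochastic Optimization and SGD

### 2.1 Stochastic optimization

We minimize $f(\theta)=\mathbb E_\xi[f_\xi(\theta)]$ over a Euclidean space. In Theorem 3.1, $f$ is an expected risk. In Theorems 3.2 and 3.3, it is a finite average. We write $t_+=\max\{t,0\}$, and $\Phi$ is the standard normal distribution function.

### 2.2 SGD

#### 2.2.1 Conditions and algorithm

We work under the conditions of [1].

- **(C1)** $\nabla f$ is $L$-Lipschitz, and $f(\theta_0)-\inf f\le\Delta_0$.
- **(C2)** $\nabla f_\xi(\theta)$ has mean $\nabla f(\theta)$ and variance at most $\sigma^2$.
- **(C3)** Iteration $k$ draws $b$ new independent samples $\xi_{k,1},\dots,\xi_{k,b}$.

SGD is the recursion
$$
\theta_{k+1}=\theta_k-\frac{\alpha_k}{b}\sum_{i=1}^b\nabla f_{\xi_{k,i}}(\theta_k).
$$

#### 2.2.2 Learning rates

We consider two classes, with no upper limit on $\alpha_k\ge0$.

- **(Predetermined)** The sequence $(\alpha_k)$ is deterministic. It may depend on the problem, $b$, and $\epsilon$.
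- **(Adaptive)** In addition, $\alpha_k$ may depend on all batches up to and including the current one.

The first class contains all constant, decaying, and cyclic schedules. The second also covers line searches, Polyak steps, and normalization or clipping of the batch gradient.

For a fixed problem, the tuned complexities are
$$
K_\epsilon(b):=\min_{(\alpha_k)}\ \min\Big\{K:\min_{0\le k\le K}\mathbb E\|\nabla f(\theta_k)\|\le\epsilon\Big\},\qquad N_\epsilon(b):=bK_\epsilon(b).
$$
Here $K$ counts updates, which differs by one from the convention in [1]. Every theorem below holds for either class of learning rates.

## 3 Our Results

### 3.1 Critical batch size in linear classification

Fix $\kappa>0$. Let $\mu\in\mathbb R^d$ be a unit vector and let $\nu=(\kappa/d)^{1/4}$. A data point has a uniform label $y\in\{\pm1\}$ and features $x\sim\mathcal N(y\mu,\nu^2I)$. Thus $X:=yx=\mu+\nu g$ with $g\sim\mathcal N(0,I)$. Define
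$$
f(\theta)=\mathbb E\,\ell(\langle\theta,X\rangle),\qquad
\ell(u)=\begin{cases}1/2-u,&u\le0,\\(1-u)^2/2,&0\le u\le1,\\0,&u\ge1.\end{cases}
$$
This problem is convex and satisfies (C1)–(C3) with $L=1+\nu^2$ and $\sigma^2=1+\sqrt{\kappa d}$. Its test error is $\operatorname{err}(\theta)=\mathbb P(\langle\theta,X\rangle\le0)$. For $\delta\in(0,1)$, we consider two settings.

- **(S1)** $\theta_0=0$ and $\log^3(1/\epsilon)\le d\le\epsilon^{-\delta/2}$.
- **(S2)** $\theta_0\perp\mu$, $\nu\|\theta_0\|=r>0$, and $d\ge1/\epsilon$.

Setting (S2) models an uninformative initialization whose outputs have standard deviation $r$.

**Theorem 3.1 (Sharp critical batch size).** *Fix $\kappa>0$ and $\delta\in(0,1)$. There is $r_0=r_0(\kappa,\delta)>0$ such that the following holds in (S1), and in (S2) for each fixed $r\le r_0$, for all sufficiently small $\epsilon$. Let*
$$
b^\star=2\kappa\log(1/\epsilon).
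$$

*(i) If $b\le(1-\delta)b^\star$, then, for an absolute constant $C$,*
$$
\epsilon^{-(1-\delta)}\le N_\epsilon(b)\le C\kappa\,\epsilon^{-1}\log(1/\epsilon).
$$

*(ii) If $b\ge(1+\delta)b^\star$, then $N_\epsilon(b)=b$. Every $\alpha_0\ge\log(1/\epsilon)$ attains this value.*

*(iii) In (S1), any fixed $\alpha_0=\alpha>1$ attains $N_\epsilon(b)=b$ for $b\ge(1+\delta)\big(\frac{\alpha}{\alpha-1}\big)^2b^\star$, once $\epsilon$ is also small in terms of $\alpha$.*

*In (S2), parts (i) and (ii) remain true with $\operatorname{err}(\theta_k)$ in place of $\|\nabla f(\theta_k)\|$.*

Since $N_\epsilon(b)\ge b$, every minimizer of $N_\epsilon$ lies between $(1-\delta)b^\star$ and $\lceil(1+\delta)b^\star\rceil$. Tuned single-sample SGD is exponentially more expensive than this minimum.

Part (iii) shows that the gain does not require unusual learning rates. The rate $\alpha=3/2<2/L$ with batch size $\lceil10b^\star\rceil$ already achieves it.

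### 3.2 Iteration complexity of convex problems

**Theorem 3.2 (Every iteration complexity curve occurs).** *Let $K_1,\dots,K_B\ge2$ be arbitrary integers. There are a finite sum of convex $L$-smooth functions satisfying (C1)–(C3), an initial point, and $\epsilon>0$ such that*
$$
K_\epsilon(b)=K_b\qquad(b=1,\dots,B).
$$
*The single constant learning rate $\alpha=15/(8L)$ is optimal for all these batch sizes.*

For example, the SFO complexity can be small for prime $b\le B$ and arbitrarily large for all other $b\le B$. The optimal learning rate here lies in the range $(0,2/L)$ used in [1]. Thus the shapes derived there describe upper bounds, and need not describe the actual complexity.

### 3.3 SFO complexity of nonconvex problems

The next result prescribes the precision and the problem constants as well.

**Theorem 3.3 (Range of the SFO complexity).** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta_0,\sigma,\epsilon>0$, and let $T_1,\dots,T_B$ be arbitrary integers in $[2,cL\Delta_0/\epsilon^2]$. There is a finite sum of $L$-smooth functions satisfying (C1)–(C3) with these constants such that*
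$$
c\,T_b\Big(b+\frac{\sigma^2}{\epsilon^2}\Big)\le N_\epsilon(b)\le C\,T_b\Big(b+\frac{\sigma^2}{\epsilon^2}\Big)\qquad(b=1,\dots,B).
$$

By (1), the upper limit on $T_b$ is optimal up to a constant. In particular, there are problems on which batch size two costs $\Theta(\epsilon^{-2})$, while batch sizes one and three cost $\Theta(\epsilon^{-4})$ under their best learning rates.

## 4 Conclusion and future work

A batch size that strictly minimizes the SFO complexity need not be an artifact of a poorly chosen learning rate. In a basic classification model, it is a sharp threshold that no learning rate can overcome. However, (C1)–(C3) alone impose no shape on the complexity curve.

Our lower bounds concern the iterates of plain SGD. They do not cover momentum or iterate averaging, which can imitate a larger batch. Theorem 3.1 uses a loss that vanishes beyond a margin. The problems in Theorems 3.2 and 3.3 are constructed for the purpose, and the latter uses one very long step. Whether a similar threshold exists for the cross-entropy loss or for deep networks remains open.

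## A Appendix

### A.1 Lemmas for the classification problem

We use two standard Gaussian facts [20, Proposition 5.34 and Corollary 5.35].

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- For $b\le d$, all singular values of a standard Gaussian $d\times b$ matrix lie within $\sqrt b+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$.

Put $\Lambda=\log(1/\epsilon)$. In both settings $d\ge\Lambda^3$, so $\nu\sqrt\Lambda\to0$. All $o(1)$ terms refer to $\epsilon\to0$ and are uniform in $d$, $b$, and the iterates.

Let $\psi(u)=-\ell'(u)=\min\{1,(1-u)_+\}$. For a point $\theta$, write
$$
m=\langle\theta,\mu\rangle,\qquad s=\nu\|\theta\|,\qquad t=\frac{m-1}{s},\qquad \bar\psi(\theta)=\mathbb E\,\psi(\langle\theta,X\rangle),
$$
and $\hat\theta=\theta/\|\theta\|$. At $\theta=0$, let $t=-\infty$ and let $\hat\theta$ be any unit vector orthogonal to $\mu$.

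The margin $\langle\theta,X\rangle$ has law $\mathcal N(m,s^2)$. Call a sample *active* if its margin is less than one. This has probability $\Phi(-t)$, and
$$
\bar\psi\le\Phi(-t)\le e^{-t_+^2/2}. \tag{2}
$$

**Lemma A.1.** *For small $\epsilon$ and all $\theta$, we have $\operatorname{err}(\theta)\le\bar\psi$ and $\big|\|\nabla f(\theta)\|-\bar\psi\big|\le\bar\psi/2+\epsilon^2$.*

*Proof.* The first claim holds because $\psi=1$ on $(-\infty,0]$. With $Z=\langle g,\hat\theta\rangle$, we have $-\nabla f=\bar\psi\mu+\nu\mathbb E[\psi Z]\hat\theta$. Splitting according to whether $\nu|Z|\le1/2$ gives $\nu|\mathbb E[\psi Z]|\le\bar\psi/2+e^{-1/(8\nu^2)}$. The last term is at most $\epsilon^2$. ∎

Consider a batch $X_i=\mu+\nu g_i$ of size $b\le b^\star$ drawn at $\theta$. Call it *regular* if

- $|\langle g_i,\mu\rangle|\le3\sqrt\Lambda$ and $|\langle g_i,\hat\theta\rangle|\le3\sqrt\Lambda$ for all $i$, and
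- all singular values of $(g_1,\dots,g_b)$ lie within $\sqrt b+3\sqrt\Lambda$ of $\sqrt d$.

Given the past, a batch is irregular with probability at most $(4b+2)\epsilon^{9/2}\le\epsilon^4$. Hence the first $\lfloor\epsilon^{-2}\rfloor$ batches are all regular with probability at least $1-\epsilon^2$.

An update has the form $\theta'=\theta+G$, where $G=\sum_ic_iX_i$ and $c_i=\alpha\psi(\langle\theta,X_i\rangle)/b\ge0$. Since $\nu^2\sqrt d=\sqrt\kappa$ and $\nu\sqrt b\to0$, a regular batch satisfies
$$
\langle G,\mu\rangle=(1+o(1))\|c\|_1,\qquad \nu\|G\|=(1+o(1))\sqrt\kappa\,\|c\|_2. \tag{3}
$$

**Lemma A.2.** *If a regular batch has $j$ active samples, then for every $\alpha\ge0$,*
$$
(t'_+)^2\le(1+o(1))\big(t_+^2+j/\kappa\big). \tag{4}
$$
*If also $|m|\le2s\sqrt\Lambda$, then $s'^2\ge(1-26\Lambda b/d)s^2$.*

*Proof.* We may assume $G\ne0$. We have $\|c\|_1\le\sqrt j\|c\|_2$. By (3), the quantity $\omega=|\langle G,\hat\theta\rangle|/\|G\|$ satisfies
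$$
\omega\le(1+o(1))\,\nu\sqrt{j/\kappa}\,\big(|\langle\mu,\hat\theta\rangle|+3\nu\sqrt\Lambda\big)=o(1). \tag{5}
$$
Moreover,
$$
s'^2\ge(1-\omega)(s^2+\nu^2\|G\|^2),\qquad m'-1\le t_+s+(1+o(1))\sqrt{j/\kappa}\;\nu\|G\|.
$$
The Cauchy–Schwarz inequality gives (4).

The second claim is trivial if $s=0$. Otherwise $|\langle\mu,\hat\theta\rangle|=\nu|m|/s\le2\nu\sqrt\Lambda$, so (5) gives $\omega^2\le26\Lambda b/d$. Finally, $\|\theta+G\|^2\ge(1-\omega^2)\|\theta\|^2$. ∎

### A.2 Proof of Theorem 3.1

**Lower bound in (i).** Fix an adaptive rule. Let $\eta=\delta/4$ and $K=\lfloor\epsilon^{-(1-\delta)}/b\rfloor$. We claim that, with probability $1-o(1)$, the first $K$ batches are regular and
$$
t_k<\sqrt{2(1-\eta)\Lambda}\qquad(0\le k\le K). \tag{6}
$$

We have $t_0<0$. Suppose that the batches are regular and that (6) first fails at $k+1$. Batch $k$ then has $j\ge1$ active samples, and (4) gives
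$$
(t_k)_+^2+j/\kappa\ge2(1-2\eta)\Lambda.
$$
Since $j/\kappa\le b/\kappa\le2(1-4\eta)\Lambda$, we get $(t_k)_+^2\ge4\eta\Lambda$. Thus one of the following occurs:

- $(t_k)_+^2\ge2(1-3\eta)\Lambda$ and $j\ge1$;
- $(t_k)_+^2\ge4\eta\Lambda$ and $j\ge2\eta\kappa\Lambda$.

Given the past, $j$ is binomial with parameters $b$ and $\Phi(-t_k)$, whatever learning rate is then chosen. By (2), the first event occurs for some $k<K$ with probability at most $Kb\,\epsilon^{1-3\eta}\le\epsilon^\eta$. The second does so with probability at most $K2^be^{-4\eta^2\kappa\Lambda^2}=o(1)$. This proves the claim, and we now work on its event.

Consider (S1). If $m_k\le1/2$, then $\bar\psi(\theta_k)\ge1/4$. Otherwise $s_k\ge\nu m_k\ge\nu/2$, and margins below $1-s_k$ contribute
$$
\bar\psi(\theta_k)\ge\frac\nu2\,\Phi(-t_k-1)\ge\frac\nu2\,\epsilon^{1-\eta+o(1)}\ge10\epsilon.
$$
The last step uses $\nu\ge\kappa^{1/4}\epsilon^{\eta/2}$.

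Consider (S2). By (3), $m_k\ge0$. We show inductively that $s_k\ge r/2$. As long as this holds, (6) gives $m_k/s_k=t_k+1/s_k\le2\sqrt\Lambda$. Lemma A.2 then yields
$$
s_{k+1}^2\ge r^2(1-26\Lambda Kb/d)\ge r^2(1-26\Lambda\epsilon^\delta)\ge r^2/4.
$$
Consequently,
$$
\bar\psi(\theta_k)\ge\operatorname{err}(\theta_k)=\Phi(-t_k-1/s_k)\ge\epsilon^{1-\eta+o(1)}\ge10\epsilon.
$$

In both settings, Lemma A.1 gives $\|\nabla f(\theta_k)\|\ge4\epsilon$ for all $k\le K$, with probability $1-o(1)$. The expectations therefore exceed $\epsilon$, and $K_\epsilon(b)\ge K+1$. In (S2), the same conclusion holds for the test error.

**Upper bound in (i).** We take $r_0\le1$, and set $r=0$ in (S1). Use the constant rate $\alpha=b/(8\kappa)$. Then $c_i=\psi_i/(8\kappa)$, where $\psi_i=\psi(\langle\theta,X_i\rangle)$. Active samples have margin below one, so on a regular batch (3) gives
$$
s'^2-s^2\le2\nu^2\|c\|_1+2\kappa\|c\|_2^2\le\tfrac12\|c\|_1\le m'-m.
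$$
Hence $s_k^2\le1+m_k$ while the batches are regular.

If $m_k\ge20\Lambda$, all margins in a regular batch are at least $m_k-3s_k\sqrt\Lambda\ge1$, and SGD does not move. One update increases $m$ by at most $2\|c\|_1\le\Lambda/2$. Thus $m_k\le21\Lambda$, and the sum of all weights $\psi_i$ used is at most $336\kappa\Lambda$.

Let $K=\lceil1011\kappa\Lambda/(b\epsilon)\rceil$. Including the event of an irregular batch, we obtain
$$
b\sum_{k<K}\mathbb E\,\bar\psi(\theta_k)\le336\kappa\Lambda+Kb\epsilon^2\le337\kappa\Lambda.
$$
Some $k<K$ therefore has $\mathbb E\,\bar\psi(\theta_k)\le\epsilon/3$. By Lemma A.1, this suffices for both criteria.

**Parts (ii) and (iii).** Write $g_i=Z_i\hat\theta_0+g_i^\perp$. The weights $\psi_i=\psi(rZ_i)$ lie in $[0,1]$, are at least $1-r|Z_i|$, and are independent of the $g_i^\perp$.

Let $C_0=1+\sqrt{2/\kappa}$. For $b\ge b^\star$, Gaussian concentration shows that, with probability at least $1-3\epsilon^2$,
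$$
\frac1b\sum_i|Z_i|\le C_0,\qquad\frac1b\sum_i|\langle g_i,\mu\rangle|\le C_0,\qquad\Big\|\frac1b\sum_i\psi_ig_i^\perp\Big\|\le\frac{\sqrt d+2\sqrt\Lambda}{\sqrt b}.
$$
On this event,
$$
m_1\ge\alpha_0(1-C_0r-C_0\nu),\qquad s_1\le r+\alpha_0\Big(\nu+C_0\nu^2+(1+o(1))\sqrt{\kappa/b}\Big).
$$
Recall that $\nu=o(\Lambda^{-1/2})$. Under the hypotheses of either (ii) or (iii), it follows that
$$
t_1\ge(1-C_0r-o(1))\sqrt{2(1+\delta)\Lambda}.
$$
Choose $r_0<1/C_0$ with $(1-C_0r_0)^2(1+\delta)\ge1+\delta/2$. By (2),
$$
\mathbb E\,\bar\psi(\theta_1)\le\epsilon^{1+\delta/2-o(1)}+3\epsilon^2\le\epsilon/3.
$$
Thus $\theta_1$ meets both criteria. The point $\theta_0$ meets neither, so $K_\epsilon(b)=1$. ∎

### A.3 A convex function that identifies the batch size

The remaining problems have $2d$ components $f\pm\sigma_0y_i$, where $y\in\mathbb R^d$ is a block of variables. Let $\mathcal D_K$ be the event that the indices $i$ drawn in the first $K$ batches are all distinct. Then $\mathbb P(\mathcal D_K)\ge1-(Kb)^2/d$.

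Suppose that $y$ starts at zero and that $\nabla_yf(\theta_k)=h_ky_k$ for scalars $h_k$. Then $y_k$ is supported on the indices already drawn. On $\mathcal D_K$, for every choice of learning rates,
$$
\|y_{k+1}\|^2=(1-\alpha_kh_k)^2\|y_k\|^2+\alpha_k^2\sigma_0^2/b\qquad(k<K). \tag{7}
$$

When $h_k$ is small, $\|y\|^2$ records $\sigma_0^2\sum_k\alpha_k^2/b$. In the next lemma, two noiseless coordinates determine $\sum_k\alpha_k^2$, and the comparison reveals $b$.

**Lemma A.3.** *Let $\iota:\{1,\dots,B\}\to\{1,\dots,J\}$ and $c_0\in(0,1]$. There are $\eta=\eta(B)>0$ and $\vartheta=\vartheta(B,c_0)>0$ with the following property. For every $d$ and every $\sigma_0^2\ge c_0/\eta$, there is a convex function $F_0(z,y,v)\ge0$ on $\mathbb R^2\times\mathbb R^d\times\mathbb R^J$ with $F_0(0)\le7$ and $\nabla_vF_0\le0$. It is the sum of a 1-smooth function of $(z,y)$ and a $0.04$-smooth function.*

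*Let $F_1$ be a smooth function of $v$ and further variables, with $\nabla_vF_1\le0$. Run SGD on $F_0+F_1$ from $(z,y,v)=0$ with batch size $b\le B$, with the above noise in $y$ and no noise in $(z,v)$.*

*(a) On $\mathcal D_K$, for all learning rates, $\partial_{v_i}F_0(\theta_k)=0$ for all $i\ne\iota(b)$ and $k\le K$. Also, $\nabla_vF_0(\theta_0)=0$.*

*(b) Suppose that $\alpha_0=3/2$, $\alpha_1\ge3/2$, and $\partial_{v_{\iota(b)}}F_1(\theta_0)=0$. On $\mathcal D_1$, we have $\partial_{v_{\iota(b)}}F_0(\theta_1)=-\vartheta$. Moreover, $\nabla_vF_0(\theta_k)=0$ and $\|\nabla F_0(\theta_k)\|\le c_0/\sigma_0$ for all $k\ge2$.*

*Proof.* **Construction.** For $i=1,2$, let $q_i$ vanish on $(-\infty,-2.6]$ and have the following continuous derivative: it is affine on $[-2.6,-1.6]$, equals $1+it/20$ for $t\in[-1.6,0]$, and equals one on $[0,\infty)$. Each $q_i$ is convex and 1-smooth. Put
$$
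w=\sqrt{1+\|y\|^2/\sigma_0^2},\qquad\zeta=(z_1,z_2,w),\qquad Q(\zeta)=q_1(z_1)+q_2(z_2)+c_0\sqrt{1+w^2}.
$$
Let $P_j=(-3/2,-3/2,\sqrt{1+9/(4j)})$, and let $H_j$ be the affine tangent of $Q$ at $P_j$.

Take $\eta=c_1/B^2$ for a small absolute constant $c_1$. The convex function $Q-H_j$ is nonnegative and vanishes only at $P_j$. Hence there is $\gamma=\gamma(B,c_0)>0$ such that, for all $j\le B$,
$$
Q(\zeta)-H_j(\zeta)<\gamma\quad\Longrightarrow\quad\|\zeta-P_j\|<\eta. \tag{8}
$$
Let $\phi(0)=0$ and $\phi'(t)=\vartheta\min\{t_+/\gamma,1\}$, where $B\vartheta\le\eta$. Define
$$
F_0=Q(\zeta)+\sum_{j=1}^B\phi\big(\gamma+H_j(\zeta)-v_{\iota(j)}-Q(\zeta)\big).
$$

The map $(q,a)\mapsto q+\sum_j\phi(a_j-q)$ is convex and nondecreasing in every argument. The functions $Q(\zeta)$ and $H_j(\zeta)$ are convex in $(z,y)$. Therefore $F_0$ is convex.

Their gradients and smoothness constants are bounded by absolute constants, and $Q(\zeta)$ is 1-smooth. Taking $\vartheta$ small in terms of $B$ and $\gamma$ makes the sum over $j$ $0.04$-smooth. This sum and its gradient vanish at the origin by (8), so $F_0(0)\le7$.

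**Part (a).** Along SGD, $v\ge0$. By (8), the $j$th summand has zero gradient unless $\|\zeta_k-P_j\|<\eta$. We show that this inequality forces $j=b$.

The vector $\nabla_\zeta F_0$ is a convex combination of $\nabla Q(\zeta)$ and the vectors $\nabla Q(P_i)$, with total weight at most $\eta$ on the latter. Hence $z_1$ and $z_2$ never increase, and (7) holds with $0\le h_l\le c_0/\sigma_0^2\le\eta$.

Suppose that $\|\zeta_k-P_j\|<\eta$. Then both $z_i$ stay in $[-1.6,0]$ up to time $k$. For $l<k$,
$$
z_{i,l+1}=z_{i,l}-\alpha_l\big(1+iz_{i,l}/20+e_{i,l}\big),\qquad|e_{i,l}|\le\eta, \tag{9}
$$
and the bracket lies in $[0.8,1]$. With $A_l=\sum_{p<l}\alpha_p$, this gives $0.8A_l\le|z_{1,l}|\le A_l$ and $A_k\le2$.

The difference $D_l=z_{2,l}-z_{1,l}$ satisfies $D_0=0$ and
$$
D_{l+1}\ge(1-\alpha_l/10)D_l+\alpha_l|z_{1,l}|/20-2\eta\alpha_l.
$$
Any product of the factors $1-\alpha_l/10$ lies in $[0.8,1]$. Therefore
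$$
2\eta\ge D_k\ge0.032\sum_{l<k}\alpha_lA_l-4\eta,
$$
so $\sum_{l<k}\alpha_lA_l=O(\eta)$. Summing (9) now gives $A_k=3/2+O(\eta)$, and hence
$$
\sum_{l<k}\alpha_l^2=A_k^2-2\sum_{l<k}\alpha_lA_l=9/4+O(\eta).
$$
By (7), $\|y_k\|^2/\sigma_0^2=9/(4b)+O(\eta)$. Closeness to $P_j$ shows that the same quantity equals $9/(4j)+O(\eta)$. The implied constants are absolute, so $j=b$ when $c_1$ is small enough.

**Part (b).** On $\mathcal D_1$, we have $\zeta_1=P_b$, and $v_{\iota(b)}$ is still zero. Only the $b$th summand has a nonzero gradient, and it contributes $-\phi'(\gamma)=-\vartheta$.

Both $z$-derivatives at $P_b$ are at least $0.85$. Thus $z_1,z_2<-2.6$ from time two on. By (8), all summands then vanish, and only the $y$-gradient of $Q$ remains. Its norm is at most $c_0/\sigma_0$. ∎

In both applications below, the horizon, the learning rates for the upper bound, and the noise norm are independent of $d$. The gradients along these runs are therefore bounded independently of $d$. Taking $d$ large makes the contribution of the complement of $\mathcal D_1$ to their expectations arbitrarily small. It also gives $\mathbb P(\mathcal D_K)\ge1/2$ for every horizon used.

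### A.4 Proof of Theorem 3.2

Apply Lemma A.3 with $c_0=1$, $\iota(b)=K_b+1$, and $J=\max_bK_b+1$. Let $\beta=1/20$. Introduce variables $u_0,\dots,u_J$ with initial value $(\vartheta,0,\dots,0)$, and define
$$
F_1=\frac12\sum_{i=1}^J(R_i)_+^2,\qquad R_i=\beta u_{i-1}-u_i-\beta v_i.
$$
This function is convex and $(1+2\beta)^2$-smooth, with $\nabla_vF_1\le0$. Thus $f=F_0+F_1$ is convex and $L$-smooth for $L=1.21+0.04=5/4$. Note that $15/(8L)=3/2$. Set
$$
\epsilon'=\tfrac12\beta\vartheta(\beta/4)^J,\qquad\epsilon=\beta\epsilon'/3,\qquad\sigma=\sigma_0=\max\{2/\epsilon,\eta^{-1/2}\}.
$$

At time $k$, define
$$
\lambda_i=\sum_{l<k}\alpha_l(R_i(\theta_l))_+,\qquad\pi_i=-\sum_{l<k}\alpha_l\,\partial_{v_i}F_0(\theta_l)\ge0,
$$
with $\lambda_0=\vartheta$ and $\lambda_{J+1}=0$. The updates give $u_i=\lambda_i-\beta\lambda_{i+1}$ and $v_i=\beta\lambda_i+\pi_i$. Therefore
$$
R_i=\beta\lambda_{i-1}-(1+2\beta^2)\lambda_i+\beta\lambda_{i+1}-\beta\pi_i. \tag{10}
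$$
By induction, $\lambda_i=0$ at time $k$ for all $i>k$.

**Lower bound.** Let $k<K_b$ and work on $\mathcal D_{K_b}$. Lemma A.3(a) gives $\pi_i=0$ for $i\le K_b$.

Suppose that $R_i\le\epsilon'$ for all these $i$. Then (10) gives $2\lambda_i\ge\beta\lambda_{i-1}-\epsilon'$, and induction yields $\lambda_i\ge\vartheta(\beta/4)^i$. This contradicts $\lambda_{K_b}=0$.

Hence some $R_i$ exceeds $\epsilon'$, and $\|\nabla f(\theta_k)\|\ge|\partial_{v_i}f|\ge3\epsilon$. It follows that $\mathbb E\|\nabla f(\theta_k)\|>\epsilon$.

**Upper bound.** Use $\alpha=3/2$ and work on $\mathcal D_1$. We claim that, for $1\le i\le K_b$, only $R_i$ is positive at $\theta_{i-1}$. This is clear for $i=1$. The next update sets $\lambda_i=\frac32\beta\lambda_{i-1}$. By (10), $R_i$ is then negative, both before and after $\lambda_{i+1}$ is set to $(\frac32\beta)^2\lambda_{i-1}$. The claim follows by induction.

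By Lemma A.3(b), $\pi_{K_b+1}=3\vartheta/2$ from time two on. At time $K_b\ge2$, we therefore have $R_{K_b+1}=\beta(\lambda_{K_b}-3\vartheta/2)<0$, and no $R_i$ is positive. Thus $\|\nabla f(\theta_{K_b})\|\le1/\sigma_0\le\epsilon/2$ on $\mathcal D_1$. For large $d$, its expectation is at most $\epsilon$. ∎

### A.5 Proof of Theorem 3.3

We first treat precision $1/3$ and an arbitrary noise level $\sigma_0$, and rescale at the end. Below, $c$ and $C$ denote absolute constants, and $\tau^2=\sigma_0^2/b$.

**Construction.** Apply Lemma A.3 with $\iota(b)=T_b+1$, $J=\max_bT_b+1$, and $c_0=\min\{1,\eta\sigma_0^2,\sigma_0/10\}$. Fix bounded nonnegative $C^2$ functions with bounded first and second derivatives as follows.

- $a$ is nondecreasing, zero on $(-\infty,1/2]$, and one on $[3/4,\infty)$.
- $e\le1$ is nonincreasing, zero on $[1/2,\infty)$, and has $e'\le-1$ on $[0,1/4]$.
- $\chi$ is nonincreasing, one on $(-\infty,0]$, and zero on $[1,\infty)$.
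- $W$ is nondecreasing on $[0,\infty)$, the identity on $[0,1]$, and constant on $[2,\infty)$.
- $A$ is nonincreasing, has $A'(0)=0$, and has $A'\le-1-\sup a'$ on $[1/4,3/4]$.

Introduce $u\in\mathbb R^J$ and $x\in\mathbb R^d$, both initially zero. Put $u_0=1$, $\rho=\|x\|$, and $\bar h=1+\sup|\chi'|\sup W$. Define
$$
F_1=\sum_{i=1}^JA(u_i)+\chi(\rho-1)W(S)+\frac{\bar h}{2}\rho^2,\qquad S=\sum_{i=1}^Ja(u_{i-1})e(u_i)\chi(v_i).
$$
Let $F=F_0+F_1$, with components $F\pm\sigma_0(y_i+x_i)$. Their gradient variance is $2\sigma_0^2$.

Each variable appears in at most two terms of $S$, so $\|\nabla^2S\|\le C$. Since $S\ge0$, this implies $\|\nabla S\|^2\le CS$. Hence $W(S)$ has bounded value, gradient, and Hessian. Thus $F$ is $L_1$-smooth for an absolute constant $L_1$, and $F(0)-\inf F\le CJ$.

We also have $\nabla_vF_1\le0$, and $\nabla_xF=hx$ with $1\le h\le\bar h$. In particular, (7) applies to $x$.

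**Order of the coordinates.** Every run satisfies the following invariant: $u\ge0$, and $u_i>0$ implies $u_{i-1}>1/2$. Indeed, under this invariant at most one term of $S$ is nonzero. Hence $S\le1$ and
$$
\partial_{u_i}F=A'(u_i)+\chi(\rho-1)\big[a(u_{i-1})e'(u_i)\chi(v_i)+a'(u_i)e(u_{i+1})\chi(v_{i+1})\big]\in[-C,0], \tag{11}
$$
where the last product is absent for $i=J$. At $u_i=0$, this derivative vanishes unless
$$
u_{i-1}>1/2,\qquad\rho<2,\qquad v_i<1. \tag{12}
$$
So the coordinates of $u$ never decrease, and the invariant is preserved.

**Lower bound.** Work on $\mathcal D_K$, with $K=\lceil T_b(1+\tau^2)\rceil$, and consider times up to $K$. Since $\chi'(0)=0$, Lemma A.3(a) shows that $v_i$ stays zero for $i\le T_b$.

We have $\|\nabla F\|\ge1$ as long as $u_{T_b}=0$. If $\rho\ge1$, this follows from the $x$-gradient. If $\rho<1$, take the first $i$ with $u_i<3/4$. Then (11) is at most $-1$, because of $e'$ when $u_i<1/4$ and because of $A'$ otherwise.

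Let $k_i$ be the update at which $u_i$ leaves zero. By (12), $\rho<2$ at times $k_i$ and $k_{i+1}$, and $u_i$ rises from zero to more than $1/2$ between them. Let $n=k_{i+1}-k_i\ge1$. By (11), the learning rates of these $n$ updates satisfy $\sum\alpha_l\ge c$. We show that $n\ge c\tau^2$.

*Case 1: $\rho$ reaches $4$ in this interval.* Write $\rho_l=(1-\alpha_lh_l)\rho_l+(\alpha_l\tau)(h_l\rho_l/\tau)$. By (7) and the Cauchy–Schwarz inequality, whenever $\rho_l>0$,
$$
\rho_{l+1}^{-2}\le\rho_l^{-2}+\bar h^2/\tau^2.
$$
Returning below $2$ therefore takes at least $3\tau^2/(16\bar h^2)$ updates.

*Case 2: $\rho<4$ throughout.* Summing (7) gives
$$
\tau^2\sum\alpha_l^2\le4+32\bar h\sum\alpha_l\le C\sum\alpha_l.
$$
Since $\sum\alpha_l^2\ge(\sum\alpha_l)^2/n$, we again get $n\ge c\tau^2$.

Thus $u_{T_b}=0$ at all times up to $c(T_b-1)(1+\tau^2)$. At those times $\mathbb E\|\nabla F\|\ge1/2>1/3$, which proves $K_{1/3}(b)\ge cT_b(1+\tau^2)$.

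**Upper bound.** Condition on $\mathcal D_1$, and use three stages.

1. Take $\alpha_0=3/2$ and $\alpha_1=\max\{3/2,1/\vartheta\}$. By Lemma A.3(b), $v_{T_b+1}\ge1$ from time two on. Since $T_b+1\ge3$, (12) shows that $u_i$ stays zero forever for all $i>T_b$. From now on, $\|\nabla F_0\|\le1/10$ and $(u,v,x)$ follows SGD on $F_1$.

2. Take the rates $1/(\bar hl)$ for $l=1,\dots,\lceil\tau^2\rceil$. Write $\nabla_xF=\bar hx+p$, where $\|p\|\le\bar h$. At the end of this stage, $-\bar hx$ equals the average over the stage of $p$ plus the batch noise. Hence $\mathbb E\|x\|^2\le4$, and $\mathbb EF_1\le JA(0)+C$.

3. Take the constant rate $\alpha=c/(1+\tau^2)$ for $n$ updates. Throughout, $F_1\ge(J-T_b)A(0)$. Summing the smooth descent inequality over this stage gives
$$
\frac1n\sum_k\mathbb E\|\nabla F_1(\theta_k)\|^2\le\frac{CT_b}{\alpha n}+C\alpha\tau^2.
$$

The right side is at most $1/100$ for small $c$ and some $n=O(T_b(1+\tau^2))$. Some iterate then has conditional expected gradient norm at most $1/5$. For large $d$, its unconditional expectation is at most $1/3$. Hence $K_{1/3}(b)\le CT_b(1+\tau^2)$.

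**Rescaling.** Choose $\sigma_0=\sigma/(3\sqrt2\,\epsilon)$, and set
$$
f(\theta)=\frac{9\epsilon^2L_1}{L}\,F\Big(\frac{L\theta}{3\epsilon L_1}\Big),
$$
with the components transformed in the same way. They are $L$-smooth, their gradient variance is $\sigma^2$, and $\nabla f=3\epsilon\nabla F$. The initial gap is at most $CJ\epsilon^2/L\le\Delta_0$, provided that the constant $c$ in the theorem is small enough.

SGD on $f$ with rates $\alpha_k$ corresponds to SGD on $F$ with rates $\alpha_kL/L_1$. Therefore $K_\epsilon(b)=\Theta\big(T_b(1+\sigma^2/(b\epsilon^2))\big)$, and multiplying by $b$ proves the theorem. ∎
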